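# Tight Certificates over Unbounded Contexts: Any Tolerance, at a Cost Independent of the Time Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep state-space models with nonnegative diagonal transitions admit an interval certificate that covers every number of copies of a perturbed context period (Xie & Alanwar, 2026). That certificate is sound but has no tightness guarantee, and it can fail on a correct model even without any perturbation. We ask how tight such a certificate can be if its cost may depend neither on the context length nor on how slowly the channels forget. The answer is that every positive tolerance $\delta$ can be met. First, $O(1/\delta)$ boxes reproduce within $\delta$ the result of running interval bound propagation (IBP) separately for every number of copies. Second, the true set of outputs, over all lengths and all perturbations or over all contexts from a token set, can be computed within Hausdorff distance $\delta$. This gives a certificate that is complete up to the tolerance, at a cost exponential in the state dimension. Both cost bounds are unchanged when the channels are slowed by arbitrary, unrelated factors. In the model class we analyse, the order $1/\delta$ of the number of boxes is optimal, and for token sets so is the number of network evaluations as $\delta\to0$, up to logarithmic factors.

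## 1 Introduction

Recurrent models such as Mamba, S4D and minGRU (Gu & Dao, 2023; Gu et al., 2022; Feng et al., 2024) accept contexts of any length, so a robustness guarantee for them should cover every length. IBP (Gowal et al., 2018) handles one length at a time. Running it until the boxes settle takes about as many steps as the largest time constant of the model, and Xie & Alanwar (2026) measured time constants of up to $10^{18}$ tokens in trained networks.

The main theorem of that paper (Theorem 3.7 there) avoids unrolling. For a period $p$ and a document $x$, a fixed number of scans gives one box $\mathcal B_\cup$ that contains the logits of every perturbation of $p^Kx$, for all $K$ and in the limit $K\to\infty$. Their Corollary A.45 extends this to all contexts over a token set. Both results assert soundness only, and the box loses precision in three ways:

- It lets different channels take values that belong to different $K$.
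- It inherits the looseness of IBP at a fixed $K$.
- It replaces a token set by the box around its embeddings.

These losses are large in their experiments. At perturbation radius $10^{-8}$, the box $\mathcal B_\cup$ certified at most 0.5% of the documents of their naturally trained nonnegative diagonal models, against 84–93.5% for the limit alone. The token-set certificate was useful mainly for a single token.

We remove the first loss at polynomial cost for fixed depth, and all three at a cost exponential in the state dimension. Neither cost bound involves the context length or the time constants.

**What is new.** Below, $N$ is the number of state channels. The constant $C$ depends on the depth and on Lipschitz bounds of the layers, and it does not change when gate biases are lowered.

1. *Uniformity in $K$ at an arbitrarily small loss* (Theorem 3.5). An explicit partition of the values of $K$ into $O(1/\delta)$ blocks gives one box per block. That box is within $\delta$ of the plain IBP box for every $K$ in the block. The key estimate is that the $k$-th copy moves the IBP boxes of a deep stack by $O(C/k)$, whatever the time constants.
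2. *A complete certificate* (Theorem 3.7). The true output set can be computed within $\delta$ in $(CN/\delta)^{O(N)}$ operations, apart from factors for the period, the document and the input sets. The proof shows that every model has nearly the same output set as a model with bounded time constants (Lemma 3.6).
3. *Lower bounds* for both rates (Proposition 3.8).

## 2 Setting

**Models.** We use a normal form in which convolution buffers and logits are also state channels. Lemma 3.2 shows that it covers the three nonnegative diagonal architectures of Xie & Alanwar. The norm $\|\cdot\|$ is the maximum norm.

**Definition 2.1 (Cascade).** A *cascade* has $N$ channels, each with a level $\ell(i)\in\{1,\dots,Q\}$. It reads inputs $e_t\in[-1,1]^d$, starts from $h_0=0$, and updates its state in $[-1,1]^N$ by
$$h_{t,i}=(1-\lambda_i)\,h_{t-1,i}+\lambda_i g_i. \tag{1}$$
The *leak* $\lambda_i\in(0,1]$ and the *target* $g_i\in[-1,1]$ are functions of $e_t$ and of the coordinates of $h_{t-1}$ at levels below $\ell(i)$. The functions $\log\lambda_i$ and $g_i$ are $\Lambda$-Lipschitz, where $\Lambda\ge1$. We put $C:=(6\Lambda)^Q$.

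Multiplying a leak by a constant does not affect $\Lambda$. So the definition puts no bound on the time constants $1/\lambda_i$.

**Box arithmetic.** An interval extension maps an input box $E$ and a state box $H$ to intervals $[\lambda_i^-,\lambda_i^+]\subset(0,1]$ and $[u_i^-,u_i^+]$. These contain the values of $\lambda_i$ and $\lambda_ig_i$ on $E\times H$, are inclusion monotone, and depend on $H$ only through the levels below $\ell(i)$. IBP updates the interval $[z^-,z^+]$ of a channel by the endpoint step
$$z^+\leftarrow\max_{\sigma\in\{-,+\}}(1-\lambda^\sigma)z^++u^+,\qquad z^-\leftarrow\min_{\sigma\in\{-,+\}}(1-\lambda^\sigma)z^-+u^-. \tag{2}$$
This is the exact range given the coefficient intervals. It is therefore sound, inclusion monotone, and never wider than the centre-radius step used for $\mathcal B_\cup$.

The extension is *regular* if $\lambda^+\le\Lambda\lambda^-$, the four quotients $u^\pm/\lambda^\sigma$ lie in $[-1,1]$, and these quotients and $\log\lambda^\sigma$ are $\Lambda$-Lipschitz in the endpoints of $E$ and $H$. We identify a box with its vector of endpoints.

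**Contexts and limit semantics.** The period has $P\ge1$ positions and the document has $n\ge1$. Each of these positions has a nonempty set of admissible inputs in $[-1,1]^d$. An admissible input for $p^Kx$ chooses a point from the relevant set at each of its $KP+n$ positions, independently. Taking $P=1$ and the embeddings of a token set as the admissible set gives all contexts over those tokens.

Let $\mathcal R_K$ be the set of final states on admissible inputs for $p^Kx$. The *reachable set* $\mathcal R$ is the closure of $\bigcup_{K\ge0}\mathcal R_K$. For a left-infinite context, the final states of its truncations converge by Lemma A.1(b). Their limit lies in $\mathcal R$, so $\mathcal R$ also covers $K=\infty$.

**Certificates and arithmetic.** The margin of a state is the logit of the desired label minus the largest other logit. It is 2-Lipschitz. We write $\operatorname{mar}(X)$ for its infimum over a set $X$. A set $X\supset\mathcal R$ certifies the label if $\operatorname{mar}(X)>0$. All computations are in real arithmetic, with unit cost for arithmetic operations, $\exp$, $\log$ and rounding. One *network evaluation* returns all leaks and targets at one input and state.

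## 3 Theory

All proofs are in Appendix A.

### 3.1 One step, and the weighted norm

The first lemma is a symmetric form of the cell bound of Humphries & Midgley (2026).

**Lemma 3.1 (One step).** Let $\lambda,\lambda'\in(0,1]$ and $g,g',z,z'\in[-1,1]$, with $|\log\lambda-\log\lambda'|\le\xi$ and $|g-g'|\le\xi$. Put $\mu=\max(\lambda,\lambda')$. Then
$$\big|(1-\lambda)z+\lambda g-(1-\lambda')z'-\lambda'g'\big|\le(1-\mu)|z-z'|+3\mu\xi .$$

To apply it to all levels at once, we use the weights $w_i:=(6\Lambda)^{\ell(i)}$ and the norm $\|z\|_w:=\max_i|z_i|/w_i$. It satisfies $6\|z\|_w\le\|z\|\le C\|z\|_w$. For a box, both endpoints of channel $i$ have weight $w_i$.

A layer of Xie & Alanwar consists of RMSNorm, a linear map, a causal convolution of width $k_c$, SiLU, a scan, and a gated readout with a residual connection. A final RMSNorm and a linear head give the logits. The scan is $h\leftarrow(1-\lambda)h+u$, with coefficients as follows.

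| layer | leak $\lambda$ | injection $u$ |
|---|---|---|
| Mamba | $1-e^{-\alpha\Delta}$, with $\Delta=\operatorname{softplus}(s+b)$ | $\Delta vB$ |
| minGRU-type | $\operatorname{sigmoid}(s+b)$ | $\lambda v$ |
| S4D-type | constant | $vB$, with $B$ constant |

Here $\alpha>0$ and the gate bias $b$ are parameters. The quantities $s$, $v$ and Mamba's $B$ are linear in the SiLU output.

**Lemma 3.2 (Stacks are cascades).** On a bounded set of embeddings, a stack of $J$ such layers is, after rescaling coordinates, a cascade with $Q=k_cJ+1$ levels whose last level holds the logits. Its natural interval extension is regular. The same rescaling and the same $\Lambda$ remain valid when the gate biases are lowered by arbitrary amounts, and when the S4D-type leaks are changed at fixed gains $B/\lambda$.

This is the sense in which our bounds are independent of the time constants.

### 3.2 Matching IBP for every number of copies

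In this subsection the admissible sets are boxes and the extension is regular. Let $H_k$ be the IBP state box after $k$ copies, with $H_0=\{0\}$. Let $\mathcal B^{(K)}$ be the final IBP box of $p^Kx$.

During one copy, channel $i$ has *period leak* $\theta=\min\{1,\sum_{j=1}^P\lambda^-_{i,j}\}$, where $j$ runs over the positions of the copy. Let $1/\tau_i$ be the value of this expression when every state box is $\{0\}$, and put $\tau_i^\pm=e^{\pm\Lambda}\tau_i$. By regularity, $1/\theta\in[\tau_i^-,\tau_i^+]$ during every copy. Define
$$\omega(t)=\max_i\min\Big\{\frac1{\tau_i^-},\ \frac1t,\ \frac{\tau_i^+}{t^2}\Big\},\qquad \Omega(k)=\int_0^k\omega(t)\,dt,\qquad S=\Omega(\infty).$$
The function $\omega$ is nonincreasing, and $t^2\omega(t)$ is nondecreasing. The $i$-th minimum has integral $2+\log(\tau_i^+/\tau_i^-)$. Bounding the maximum by the sum, or by a single term with the extreme values of $\tau_i^\pm$, gives
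$$S\le\min\Big\{2N(1+\Lambda),\ \ 2+2\Lambda+\log\max_i\tau_i\Big\}. \tag{3}$$

**Lemma 3.3 (Late copies move the boxes little).** For every $k\ge1$, $\|H_k-H_{k-1}\|_w\le22\,\omega(k)$.

A channel whose time constant exceeds $k$ copies barely moves during copy $k$. A faster channel follows its targets, and these move little in turn. The lemma lets us treat many values of $k$ together.

**Definition 3.4 (Block construction).** Partition $\{0,1,2,\dots\}$ into finitely many intervals, called blocks. We build a state box $X_I$ for each block $I$, one level at a time.

Suppose the levels below $\ell$ are built. An IBP pass over one period from $X_I$ determines the coefficient intervals of level $\ell$. For each endpoint of level $\ell$, let $\psi_I$ be the composition of its $P$ steps (2) with these coefficients. Put
$$y_0=0,\qquad y_{k+1}=\psi_I(y_k)\quad\text{for }k\in I .$$
The corresponding endpoint of $X_I$ is $\sup_{k\in I}y_k$ if it is an upper endpoint, and $\inf_{k\in I}y_k$ if it is a lower one.

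When all levels are built, $\mathcal B_I$ is the result of IBP over the document from $X_I$.

**Theorem 3.5 (A tight certificate for every number of copies).**

1. For every partition, $\mathcal R_K\subset\mathcal B^{(K)}\subset\mathcal B_I$ whenever $K\in I$. In particular, $\mathcal R\subset\bigcup_I\mathcal B_I$.
2. Let $\delta>0$ and $\eta=\delta/(44C)$. Take as blocks the nonempty sets $\{k:\ r\eta\le\Omega(k)<(r+1)\eta\}$ for $r=0,1,\dots$. There are at most $\lceil44CS/\delta\rceil$ of them, and
$$\|\mathcal B_I-\mathcal B^{(K)}\|\le\delta\qquad\text{for every block }I\text{ and every }K\in I .$$
Hence $\min_I\operatorname{mar}(\mathcal B_I)\ge\inf_K\operatorname{mar}(\mathcal B^{(K)})-2\delta$.
3. Each block, including the unbounded one, costs one IBP pass over the period, one over the document, and $O(NP\log(2P))$ further operations.

The function $\Omega$ has $O(N)$ elementary pieces, so the blocks in part 2 are available in closed form. By (3), their number is bounded independently of $P$, $n$ and the time constants. If desired, the logit part of each $\mathcal B_I$ can be intersected with $\mathcal B_\cup$. The result is sound and is never wider than the earlier certificate.

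The theorem also settles the case of small perturbations. Suppose the extension is exact on points, as the natural one is, and the input boxes have radius at most $\varepsilon$ about the clean inputs. Let $m_0$ be the infimum over $K$ of the clean margins. By Lemma A.1(d), $\mathcal B^{(K)}$ is within $C\varepsilon$ of the clean final state. The certified margin is therefore at least $m_0-2C\varepsilon-2\delta$. So every model with $m_0>0$ is certified at a positive radius, which can fail for any single state box (Proposition 3.8(a)).

### 3.3 A complete certificate

Theorem 3.5 keeps the looseness that IBP has at a fixed length. We now approximate $\mathcal R$ itself. The admissible sets are arbitrary, and no interval extension is needed.

Rounding the state to a fixed grid after each step would freeze a channel that moves by less than the grid spacing. We use two ideas instead. The first is that a wide gap between time scales can be narrowed almost without changing $\mathcal R$.

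**Lemma 3.6 (Compressing the time scales).** Let $\zeta\in(0,1]$ and $\gamma=\zeta^2/(56NPn\,e^{4\Lambda})$. One can multiply each leak function by a constant so that all leaks lie in $[\gamma^N,1]$ and $\mathcal R$ moves by at most $3CN\zeta$ in Hausdorff distance. The constants are computed from one network evaluation.

The two models do not agree input by input. The proof converts an input for one into an input for the other by repeating or deleting stretches of the context.

The second idea is to round the affine map of a whole segment, with its leaks stored to relative precision, and to double the segment length repeatedly. Errors then accumulate over the doublings and not over the positions.

**Theorem 3.7 (The reachable set, to any tolerance).** Let $\delta\in(0,1]$. There is an explicit resolution $\eta$ with
$$1/\eta=O\Big(C\Lambda N^3\big(\Lambda+\log(CNPn/\delta)\big)^3/\delta\Big)$$
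for which the following holds. Suppose we are given, inside each admissible set, an $\eta$-net of at most $\nu$ points. Then a deterministic algorithm computes a finite set $\widehat{\mathcal R}$ within Hausdorff distance $\delta$ of $\mathcal R$. Consequently,
$$\operatorname{mar}(\mathcal R)-4\delta\ \le\ \operatorname{mar}(\widehat{\mathcal R})-2\delta\ \le\ \operatorname{mar}(\mathcal R).$$
The algorithm uses at most $1+(P+n)\,\nu\,(3/\eta)^{N_0}$ network evaluations, where $N_0$ is the number of channels below the last level. It uses
$$(P+n)\,\nu\,\big(CN\log(2Pn)/\delta\big)^{O(N)}$$
other operations. The implied constants are absolute.

Thus $\widehat{\mathcal R}+[-\delta,\delta]^N$ is a sound enclosure, and it certifies the label whenever the true worst-case margin exceeds $4\delta$. For boxes one can take $\nu\le(3/\eta)^d$. For a token set, $\nu$ is at most the number of tokens, and no hull of the embeddings is formed.

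### 3.4 Lower bounds

**Proposition 3.8.**

(a) *Boxes.* Let $q\ge1$ be an integer and $\delta\in(0,1/16]$. There is a cascade with $N=2q+2$, $Q=2$, $\Lambda=1$, $P=n=1$ and no perturbation, in which $\operatorname{mar}(\mathcal B^{(K)})=\delta$ for every $K$, and such that:

- Any single state box that covers all $K$ contains a state leading to margin at most $\delta-1/2$.
- Any family of state boxes that covers all $K$, and contains only states leading to positive margin, has at least $q/(50\delta)$ members.

(b) *Evaluations.* Let $N_0\ge1$ and $\delta\in(0,1/8]$. Consider cascades with $Q=2$, $\Lambda=1$, $N=N_0+1$, $P=n=1$ and contexts over two tokens. A deterministic algorithm that accesses them only through network evaluations, and finds $\mathcal R$ within Hausdorff distance $\delta$, needs at least $(8\delta)^{-N_0}$ evaluations in the worst case.

In (a), Theorem 3.5 with tolerance $\delta/4$ certifies the label with $O(q/\delta)$ boxes. So its dependence on $N$ and $\delta$ is optimal at fixed $Q$ and $\Lambda$. In (b), Theorem 3.7 uses $O(\delta^{-N_0}\log^{3N_0}(1/\delta))$ evaluations at fixed $N_0$. So the exponent $N_0$ is optimal.

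## 4 Related work

**Certificates for state-space models.** The problem, the limit semantics and the idea of enclosing a periodic trajectory by the hull of its two ends are due to Xie & Alanwar (2026). Definition 3.4 applies their hull idea on each block, and Lemma 3.2 builds on their observation that Mamba and minGRU injections are proportional to the leak. Humphries & Midgley (2026) bound the sensitivity of a cell and of a block at every length by measuring time scales logarithmically. Lemma 3.1 is their estimate up to form and constants. Thapliyal (2026) gives interval certificates for time-invariant models under a contraction constraint. To our knowledge, none of these certificates can be refined to a prescribed tolerance.

**Complexity of verification.** Alsmann & Lange (2025) show that exact satisfiability for diagonal state-space models is undecidable in general, and PSPACE-complete at constant bit width. Their undecidability proof uses channels that never forget. Theorem 3.7 assumes positive but arbitrarily small leaks, and it allows a tolerance in the spirit of $\delta$-complete procedures (Gao et al., 2012). Girard et al. (2010) construct finite abstractions of incrementally stable switched systems. Their grid spacing is proportional to the contraction per step, so this approach needs on the order of $(\tau/\delta)^N$ states at time constant $\tau$. Theorem 3.7 removes the dependence on $\tau$.

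**Classical tools.** Splitting a loop by iteration count is trace partitioning (Rival & Mauborgne, 2007), and summarising iterations in closed form is abstract acceleration (Jeannet et al., 2014). Weighted norms for hierarchical systems are standard (Lohmiller & Slotine, 1998). The $O(1/k)$ decay of successive differences is familiar for linear iterations (Nevanlinna, 1993). Lemma 3.6 is a quantitative, discrete relative of multiscale averaging for control systems (Gaitsgory & Nguyen, 2002), and its proof uses the rounding argument of Bárány & Grinberg (1981). The algorithm of Theorem 3.7 combines associative scans (Blelloch, 1990) with repeated squaring of a reachability relation (Savitch, 1970). Proposition 3.8(b) uses the hidden-bump argument from Lipschitz optimisation (Nemirovsky & Yudin, 1983).

## 5 Limitations and conclusion

**Limitations.** We report no experiments. The constant $C$ is exponential in the number of levels, and $\Lambda$ can be large. For interval extensions, $\Lambda$ can be exponential in the width of the gate-logit boxes, although the soundness of Definition 3.4 does not depend on it. The algorithm of Theorem 3.7 is impractical for thousands of channels. Our costs count real operations, and a finite-precision version would need longer numbers for slower channels. The lower bounds concern cascades with general Lipschitz readouts. They do not exclude faster methods that use other domains or inspect the weights.

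**Conclusion.** For nonnegative diagonal stacks, covering every context length does not force a fixed loss of precision. Plain IBP can be matched at all numbers of copies with $O(1/\delta)$ boxes. The true worst-case margin over all lengths can be computed to any tolerance. Neither cost bound grows as the channels slow down.

## A Proofs

### A.1 One step, stability and the normal form

**Proof of Lemma 3.1.** By symmetry, assume $\lambda=\mu$. The difference equals
$$(1-\lambda)(z-z')+\lambda(g-g')+(\lambda-\lambda')(g'-z').$$
Now use $0\le\lambda-\lambda'\le\lambda(1-e^{-\xi})\le\lambda\xi$ and $|g'-z'|\le2$. ∎

Write $T[e,y]$ for the map $z\mapsto((1-\lambda_i)z_i+\lambda_ig_i)_i$ with coefficients evaluated at $(e,y)$. Then (1) reads $h_t=T[e_t,h_{t-1}](h_{t-1})$.

**Lemma A.1 (Stability).**

(a) Suppose $\|e-e'\|\le r$, and $\|y-y'\|_w\le r$ on the levels below $\ell(i)$. Let $\mu$ be the larger of the two leaks of channel $i$. Then for all states $z,z'$,
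$$\big|T[e,y](z)_i-T[e',y'](z')_i\big|\le(1-\mu)|z_i-z_i'|+\mu w_ir/2. \tag{4}$$

(b) If all leaks are at least $\lambda_*$, then any two runs that read the same last $t$ inputs end within $Ce^{-\lambda_*t/2}$ of each other. Some $\lambda_*>0$ always exists.

(c) Let $z_0=0$ and $z_t=T[e_t,y_t](z_{t-1})$, where $\|y_t-z_{t-1}\|\le r$ for all $t$. Then the true run on the same inputs satisfies $\|h_t-z_t\|\le Cr$.

(d) Consider two IBP steps with a regular extension. Suppose their input boxes are within $r$, and their state boxes are within $r$ in $\|\cdot\|_w$ on the levels below $\ell(i)$. For corresponding endpoints $z,z'$ of channel $i$, the step multiplies the excess $(|z-z'|-w_ir/2)_+$ by at most $1-\lambda_i^-$, where $\lambda_i^-$ may be taken from either step.

In particular, two IBP passes whose input boxes are within $r$, and whose start boxes are within $r$ in $\|\cdot\|_w$, remain within $r$ in $\|\cdot\|_w$. The same holds when only the levels below a given one are compared.

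*Proof.* (a) The arguments read by channel $i$ differ by at most $(6\Lambda)^{\ell(i)-1}r$. So Lemma 3.1 applies with $\xi=w_ir/6$.

(b) By (4), each common input multiplies the weighted distance by at most $1-\lambda_*/2$. That distance is initially at most 1. The leaks are positive and continuous on a compact set, so they have a positive minimum.

(c) Suppose $\|h_{t-1}-z_{t-1}\|_w\le r$. Then $\|h_{t-1}-y_t\|_w\le2r$, and (4) with $2r$ gives $\|h_t-z_t\|_w\le r$. The claim follows by induction.

(d) Each branch $\sigma$ of (2) is a step with leak $\lambda^\sigma$ and target $u^\pm/\lambda^\sigma$. By regularity it satisfies (4) with some $\mu\ge\lambda^-_i$. The right side of (4) is then at most
$$w_ir/2+(1-\lambda_i^-)\big(|z-z'|-w_ir/2\big)_+ .$$
A bound on the differences of corresponding branches also bounds the difference of their maxima or minima. ∎

**Proof of Lemma 3.2.** *Levels.* Give each layer $k_c-1$ buffer levels followed by one level for its scan. Buffer channels have leak 1. The first buffer stores the current convolution input, and each later buffer copies the previous content of the one before it. A last level with leak 1 stores the logits.

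Everything that a level needs at position $t$ is a function of $e_t$ and of lower-level states at $t-1$. The zero initial state reproduces zero padding. With the natural interval extension, (2) is ordinary IBP with the endpoint scan.

*Induction.* Call a function of the box endpoints *controlled* if it is bounded and Lipschitz, with bounds that are uniform under the parameter changes in the statement. We show, level by level, that the quotients $u^\pm/\lambda^\sigma$ are controlled, that $\log\lambda^\sigma$ is uniformly Lipschitz, and that $\lambda^+/\lambda^-$ is uniformly bounded.

Once this holds for a level, divide its channels by a common bound on their quotients. Their endpoints then stay in $[-1,1]$, and the updated endpoints are controlled by Lemma 3.1. The exact range of a locally Lipschitz primitive has Lipschitz endpoints on bounded boxes. This includes the inverse square root in RMSNorm, whose argument is at least the positive normalisation constant. So all the boxes that enter the next level have controlled endpoints.

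*The coefficients.* For buffers and logits, nothing more is needed. For an S4D-type channel, the leak is constant and the quotients are endpoints of $vB/\lambda$.

For a Mamba channel,
$$0<(\log\operatorname{softplus})'<1,\qquad 0<\frac{d\log(1-e^{-\alpha\Delta})}{d\log\Delta}=\frac{\alpha\Delta}{e^{\alpha\Delta}-1}<1 .$$
So $\log\Delta^\sigma$ and $\log\lambda^\sigma$ are 1-Lipschitz in $s^\sigma$ for every bias, and $\lambda^+/\lambda^-\le e^{s^+-s^-}$. Each quotient is a maximum or minimum of products
$$\frac{\Delta^{\sigma'}}{\Delta^\sigma}\cdot\frac{\Delta^\sigma}{1-e^{-\alpha\Delta^\sigma}}\cdot v^\pm B^\pm .$$
The first factor is controlled, because its logarithm is uniformly Lipschitz and at most $s^+-s^-$ in absolute value. The second extends smoothly to $\Delta=0$. It is controlled because softplus is 1-Lipschitz and lowering the bias keeps $\Delta$ in a bounded range.

For a minGRU-type channel, $\log\operatorname{sigmoid}$ is 1-Lipschitz and the products are $(\lambda^{\sigma'}/\lambda^\sigma)v^\pm$, so the same argument applies.

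Take $\Lambda\ge1$ above all the resulting constants. Restricting to point boxes gives Definition 2.1. ∎

### A.2 The block certificate

**Proof of Lemma 3.3.** We use induction on $k$. Fix an endpoint of channel $i$, and let $\theta$ be the period leak of that channel during copy $k$.

*Case $\theta\le8/k$.* This case includes $k=1$. One step moves the endpoint by at most $2\lambda^+\le2\Lambda\lambda^-$, and the whole copy moves it by at most 2. So the copy moves it by at most $2\Lambda\theta$. We also have
$$\theta\le1/\tau_i^-,\qquad\theta\le8/k,\qquad\theta\le\theta^2\tau_i^+\le64\,\tau_i^+/k^2 .$$
Hence $\theta\le64\,\omega(k)$. The movement is at most $128\Lambda\,\omega(k)\le22\,w_i\,\omega(k)$.

*Case $\theta>8/k$.* Here $k>8$. Put $r=22\,\omega(k-1)$. By induction, the passes over copies $k$ and $k-1$ start within $r$ of each other in $\|\cdot\|_w$. By Lemma A.1(d) they remain so. The excess of our endpoint is initially at most $w_ir/2$, and over the copy it is multiplied by at most
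$$\prod_j(1-\lambda^-_{i,j})\le e^{-\theta}\le1-\theta/2 .$$
So the corresponding endpoints of $H_k$ and $H_{k-1}$ differ by at most
$$w_ir(1-\theta/4)\le w_ir(1-2/k)\le22\,w_i\,\omega(k-1)\frac{(k-1)^2}{k^2}\le22\,w_i\,\omega(k).$$
The last inequality holds because $t^2\omega(t)$ is nondecreasing. ∎

**Proof of Theorem 3.5.** *Part 1.* We show by induction on the level that $H_k\subset X_I$ for all blocks $I$ and all $k\in I$. Suppose this holds below level $\ell$. By inclusion monotonicity, the level-$\ell$ coefficient intervals of the pass from $H_k$ lie in those of the pass from $X_I$. Induction on $k$ then shows that each level-$\ell$ interval of $H_k$ lies between its lower and upper values $y_k$. Hence it lies in the corresponding interval of $X_I$.

Inclusion monotonicity over the document gives $\mathcal B^{(K)}\subset\mathcal B_I$, and soundness of IBP gives $\mathcal R_K\subset\mathcal B^{(K)}$. A finite union of boxes is closed, so $\bigcup_I\mathcal B_I$ contains $\mathcal R$.

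*Part 2.* The function $\Omega$ is increasing and stays below $S$. So the blocks are intervals, and there are at most $\lceil S/\eta\rceil$ of them. For $k<k'$ in one block, Lemma 3.3 and the monotonicity of $\omega$ give
$$\|H_{k'}-H_k\|_w\le22\sum_{t=k+1}^{k'}\omega(t)\le22\big(\Omega(k')-\Omega(k)\big)\le22\eta. \tag{5}$$

We claim that $\|X_I-H_k\|_w\le44\eta$ for all $I$ and all $k\in I$. Suppose this holds below level $\ell$. By Lemma A.1(d), the passes from $X_I$ and $H_k$ stay within $44\eta$ on those levels.

Fix an endpoint of a channel $i$ of level $\ell$. Compare the steps that define its sequence $y_k$ with its steps in plain IBP. Both start at 0, so the excess in Lemma A.1(d), with $r=44\eta$, starts at zero and remains zero. Thus every $y_k$ is within $22\eta w_i$ of the corresponding endpoint of $H_k$. By (5), for $k,k'\in I$, the value $y_{k'}$ is within $44\eta w_i$ of that endpoint of $H_k$. Taking the supremum or infimum over $k'$ proves the claim at level $\ell$.

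Applying Lemma A.1(d) over the document gives $\|\mathcal B_I-\mathcal B^{(K)}\|\le44C\eta=\delta$.

*Part 3.* For each block, the coefficient intervals of each channel are computed once at each position of the period. This amounts to one IBP pass. It remains to iterate $\psi_I$ quickly.

Each step (2) is a continuous, nondecreasing, piecewise affine function of the endpoint. Its slopes lie in $[0,1)$, and its only possible breakpoint is 0. Two nondecreasing piecewise affine maps with $a$ and $b$ breakpoints have a composition with at most $a+b$ breakpoints, which a merge computes in $O(a+b+1)$ operations. Divide and conquer therefore gives the at most $P+1$ pieces of $\psi_I$ in $O(P\log(2P))$ operations.

Since $\psi_I$ is nondecreasing, its orbits are monotone and enter each piece at most once. On a piece, $\psi_I(y)=y^*+\pi(y-y^*)$ with $0\le\pi<1$. The iterates there are $y^*+\pi^t(y-y^*)$, and one logarithm gives the exit time, if there is one. So any iterate, and the limit, can be found in $O(P)$ operations. By monotonicity, the extremes over a block are the first value and the last value, or the limit for the unbounded block. ∎

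### A.3 Compressing the time scales

**Lemma A.2 (Rounding with small partial sums; after Bárány & Grinberg).** Let $v_1,\dots,v_m$ be vectors in a space of dimension at most $N$, and let $a>0$. There are integers $n_b\in\{\lfloor a\rfloor,\lceil a\rceil\}$ such that, for every $j$,
$$\Big\|\sum_{b\le j}(n_b-a)v_b\Big\|\le N\max_b\|v_b\| .$$

*Proof.* We maintain numbers $a_b\in[\lfloor a\rfloor,\lceil a\rceil]$. At stage $j$, add $a_j=a$. While more than $N$ of the numbers are not integers, their vectors are linearly dependent. Move those numbers along a dependence until one becomes an integer. This preserves $\sum_{b\le j}(a_b-a)v_b=0$, and integers are never changed again.

After stage $m$, round the remaining numbers either way. The final values with $b\le j$ differ from those at the end of stage $j$ in at most $N$ places, by at most 1 each. ∎

Put $\Gamma=e^{2\Lambda}$. The domain of a leak function has diameter at most 2, so any two of its values differ by a factor of at most $\Gamma$.

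**Lemma A.3 (One gap).** Let $\zeta,\varphi\in(0,1]$ and $\bar\lambda=\varphi\zeta^2/(56NPn\Gamma)$. Suppose a second cascade is obtained from a first by multiplying the leaks of some channels, called slow, by a common constant $c>0$. Suppose the slow leaks are at most $\bar\lambda$ in both cascades, and all other channels, called fast, have leaks at least $\varphi$. Then the two reachable sets are within Hausdorff distance $3C\zeta$.

*Proof.* The hypotheses are symmetric in the two cascades. It therefore suffices to approximate each final state of the first by a final state of the second. Put $M=Pn\lceil6\Gamma/(\varphi\zeta)\rceil$. Then $M\le7Pn\Gamma/(\varphi\zeta)$, and so
$$\frac{6\Gamma}{\varphi M}\le\zeta,\qquad 8NM\bar\lambda\le\zeta. \tag{6}$$

*Step 1: the new input.* Take an admissible input of length $L$, and let $m=\max\{0,\lfloor L/M\rfloor-1\}$. Cut it into segments $W_1,\dots,W_m$ of length $M$ and a last segment $W_{m+1}$ of length below $2M$. If $m\ge1$, the last segment has length at least $M\ge n$. In every case it contains the document, and the other segments consist of whole copies of the period.

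Let $\Delta_b$ be the change of the slow channels over $W_b$ in the run of the first cascade. One step changes a channel by at most twice its leak. So for $b\le m$, both $\|\Delta_b\|$ and $c\|\Delta_b\|$ are at most $2M\bar\lambda$. Apply Lemma A.2 to the vectors $c\Delta_b$ with $a=1/c$. This gives $n_b\in\{\lfloor1/c\rfloor,\lceil1/c\rceil\}$ with
$$\Big\|\sum_{b\le j}(cn_b-1)\Delta_b\Big\|\le2NM\bar\lambda\qquad(j\le m).$$
The input $W_1^{n_1}\cdots W_m^{n_m}W_{m+1}$ is admissible. Let $h'$ be the run of the second cascade on it.

After $s\ge0$ steps of an occurrence of $W_b$ in the new input, define the *reference state* $\bar h$ to be the state of the original run after $s$ steps of $W_b$. For each step of the new input, let $(\lambda_i,g_i)$ be the coefficients of the corresponding step of the original run.

*Step 2: replaying these coefficients tracks the slow channels.* Define two slow trajectories along the new input, both starting at 0, by
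$$y_i\leftarrow y_i+c\lambda_i(g_i-\bar h_i),\qquad z_i\leftarrow z_i+c\lambda_i(g_i-z_i),$$
where $\bar h$ is the reference state before the step. Thus $y$ adds up $c$ times the original increments.

Consider an occurrence of $W_b$ that follows $r$ earlier occurrences of $W_b$. Then $rc<1$, and $r=0$ for the last segment. Let $\Delta$ be the original slow change over the first $s$ steps of $W_b$, so that $\max(1,c)\|\Delta\|\le4M\bar\lambda$. After $s$ steps, on the slow channels,
$$y-\bar h=\sum_{j<b}(cn_j-1)\Delta_j+rc\,\Delta_b+(c-1)\Delta .$$
By (6), its norm is at most $(2N+2+4)M\bar\lambda\le\zeta$.

The difference of the two trajectories evolves by
$$y_i-z_i\leftarrow(1-c\lambda_i)(y_i-z_i)+c\lambda_i(y_i-\bar h_i).$$
Hence $|y_i-z_i|\le\zeta$ throughout, and
$$|z_i-\bar h_i|\le2\zeta\qquad\text{for every slow channel }i. \tag{7}$$

*Step 3: the true run tracks the reference state.* Put $\rho=1-\varphi/2$. We show by induction along the new input that, after $s\ge0$ steps of any occurrence,
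$$\|h'-\bar h\|_w\le2\zeta+\rho^s. \tag{8}$$

For a fast channel, the bound is trivial at $s=0$. At each later step, (4) with $\mu\ge\varphi$ bounds its weighted error by $\rho(2\zeta+\rho^{s-1})\le2\zeta+\rho^s$.

For a slow channel $i$, let $\lambda_*$ be the minimum of its leak in the second cascade. The update of $z_i$ uses the coefficients of the second cascade at the reference state. So by (4), and by (8) at the earlier steps, the quantity $f=|h'_i-z_i|/w_i$ satisfies
$$f_{\rm new}\le(1-\mu)f+\tfrac\mu2\big(2\zeta+\rho^{s-1}\big),\qquad\mu\in[\lambda_*,\Gamma\lambda_*],$$
at step $s$ of each occurrence so far. Unroll this from $f=0$.

The terms $\mu\zeta$ contribute at most $\zeta$. The terms $\mu\rho^{s-1}/2$ of one occurrence sum to at most $\Gamma\lambda_*/\varphi$. Those of the $j$-th occurrence before the current one are further multiplied by at most $(1-\lambda_*)^{(j-1)M}$. Since $M\lambda_*\le1$, we have $1-(1-\lambda_*)^M\ge M\lambda_*/2$. Therefore
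$$f\le\zeta+\frac{\Gamma\lambda_*}{\varphi}\Big(1+\frac2{M\lambda_*}\Big)\le\zeta+\frac{3\Gamma}{\varphi M}\le\frac{3\zeta}2 .$$
By (7) and $w_i\ge6$, the weighted error of channel $i$ is at most $3\zeta/2+\zeta/3\le2\zeta$. This proves (8).

*Step 4: the final state.* At the end of the new input, $\bar h$ is the original final state. If $m\ge1$, the last segment has at least $M$ steps, and $\rho^M\le2/(\varphi M)\le\zeta$. If $m=0$, there is one segment and both runs start it at 0, so the induction of Step 3 holds without the terms $\rho^s$. In both cases the final states are within $3\zeta$ in $\|\cdot\|_w$, hence within $3C\zeta$. Taking closures completes the proof. ∎

**Proof of Lemma 3.6.** Put $\varphi_i=e^{-\Lambda}\lambda_i(0,0)$, so that $\varphi_i\le\lambda_i\le\Gamma\varphi_i$ everywhere. Number the channels so that $1=:\varphi_0\ge\varphi_1\ge\dots\ge\varphi_N$.

For $i=1,\dots,N$ in turn, do the following. If $\varphi_i<\gamma\varphi_{i-1}$, multiply the leaks of channels $i,\dots,N$ and the numbers $\varphi_i,\dots,\varphi_N$ by $\gamma\varphi_{i-1}/\varphi_i$.

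Before and after such a change, the affected leaks are at most $\Gamma\gamma\varphi_{i-1}$. This is the bound $\bar\lambda<1$ of Lemma A.3 for $\varphi=\varphi_{i-1}$, and the other leaks are at least $\varphi_{i-1}$. The result is again a cascade with the same $\Lambda$, and $\mathcal R$ moves by at most $3C\zeta$. There are at most $N$ changes. At the end, $\varphi_i\ge\gamma^i$ for all $i$. ∎

### A.4 The complete certificate

**Proof of Theorem 3.7.** *Step 1: finitely many copies.* Apply Lemma 3.6 with $\zeta=\delta/(12CN)$. This moves $\mathcal R$ by at most $\delta/4$ and makes all leaks at least $\lambda_*:=\gamma^N$. From now on we work with the modified cascade. Put
$$s_*=\Big\lceil\log_2\Big(\frac2{\lambda_*}\log\frac{4C}\delta\Big)\Big\rceil .$$
By Lemma A.1(b), deleting all but the last $2^{s_*}$ copies changes a final state by at most $\delta/4$. So it suffices to approximate $\mathcal R':=\bigcup_{K\le2^{s_*}}\mathcal R_K$ within $\delta/2$. Set
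$$D=\lceil\log_2P\rceil+\lceil\log_2n\rceil+s_*+1,\qquad\eta=\frac{\delta}{96\,C\Lambda(D+1)^3},\qquad\beta=12\Lambda(D+1)^2\eta .$$
Then $4CD\beta\le\delta/2$ and $D=O\big(N(\Lambda+\log(CNPn/\delta))\big)$.

*Step 2: composing and rounding maps.* A *diagonal map* acts on each channel by $z\mapsto(1-\lambda)z+\lambda g$, with constants $\lambda\in[\lambda_*,1]$ and $g\in[-1,1]$. Diagonal maps preserve the cube and are 1-Lipschitz. Applying $(\lambda_1,g_1)$ and then $(\lambda_2,g_2)$ gives the diagonal map with
$$\lambda=\lambda_1+\lambda_2-\lambda_1\lambda_2,\qquad g=(1-\kappa)g_1+\kappa g_2,\qquad\kappa=\lambda_2/\lambda\in(0,1].$$

The partial derivatives of $\log\lambda$ with respect to $\log\lambda_1$ and $\log\lambda_2$ are $\lambda_1(1-\lambda_2)/\lambda$ and $\lambda_2(1-\lambda_1)/\lambda$. They are nonnegative and sum to at most 1. Suppose both log-leaks change by at most $a$ and both targets by at most $b$. Then $\log\lambda$ changes by at most $a$. Next, $\log\kappa$, and hence $\kappa$, changes by at most $2a$. So $g$ changes by at most $b+4a$.

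To *round* a diagonal map, round every $\log\lambda$ and every $g$ towards zero to a multiple of $\eta$. The result is again a diagonal map.

Consider a binary tree of height at most $D$ with exact diagonal maps at its leaves. Suppose each leaf stores an approximation whose log-leaks and targets are within $a_0=2\Lambda\eta$ of the exact ones. Each inner node stores the rounded composition of the maps stored at its children.

We claim that at height $j$, relative to the exact composition, the log-leak errors are at most $(j+1)a_0$ and the target errors are at most $2(j+1)^2a_0$. This follows by induction from
$$ja_0+\eta\le(j+1)a_0,\qquad 2j^2a_0+4ja_0+\eta\le2(j+1)^2a_0 .$$
By Lemma 3.1, at every node,
$$\|T_{\rm stored}(z)-T_{\rm exact}(z)\|\le6(D+1)^2a_0=\beta\qquad\text{for all }z\in[-1,1]^N. \tag{9}$$

*Step 3: the algorithm.* A *summary* is a pair $(y,T)$, where the label $y$ lies in the grid $(\eta\mathbb Z\cap[-1,1])^N$ and $T$ is a rounded diagonal map. The label is a guess for the state at the start of a segment.

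The table of one position consists of the pairs $(y,\operatorname{round}T[e,y])$, with $y$ in the grid and $e$ in the net of that position. The product of two tables is
$$\mathcal T\cdot\mathcal T'=\big\{(y,\operatorname{round}(T'\circ T)):\ (y,T)\in\mathcal T,\ (y',T')\in\mathcal T',\ \|T(y)-y'\|\le2\beta\big\}.$$

Multiply the position tables along balanced trees to obtain a table $\mathcal C_0$ for the period and a table $\mathcal T_x$ for the document. Then compute
$$\mathcal C_{j+1}=\mathcal C_j\cup(\mathcal C_j\cdot\mathcal C_j)\qquad(0\le j<s_*),$$
and return
$$\widehat{\mathcal R}=\big\{T(0):\ (0,T)\in\mathcal T_x\cup(\mathcal C_{s_*}\cdot\mathcal T_x)\big\}.$$
Every summary in the last table is derived by a tree of height at most $D$ whose leaves are the positions of some $p^Kx$ with $K\le2^{s_*}$. Conversely, the recursion provides a tree shape for every such $K$.

*Step 4: every point of $\mathcal R'$ is near $\widehat{\mathcal R}$.* Take an admissible input $(e_t)$ with $K\le2^{s_*}$, and let $(h_t)$ be its run. Let $y_t$ be $h_{t-1}$ rounded towards zero, and let $\hat e_t$ be a net point within $\eta$ of $e_t$. At leaf $t$ of a tree for $K$, use the summary $(y_t,\operatorname{round}T[\hat e_t,y_t])$.

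Its coefficients are within $\Lambda\eta+\eta\le a_0$ of those of $T[e_t,h_{t-1}]$. So (9) holds with these as the exact maps. At an inner node, let $(y,T)$ be the left child and $y'$ the label of the right child. Both labels are within $\eta$ of the true states at their positions, and the exact left map carries the first of these states to the second. Hence
$$\|T(y)-y'\|\le\beta+2\eta\le2\beta .$$
So every product in the tree is allowed. The root has label $y_1=0$. By (9), its value $T(0)$ is within $\beta\le\delta/2$ of the true final state.

*Step 5: every point of $\widehat{\mathcal R}$ is near $\mathcal R'$.* Take a derivation of a final summary $(0,T)$. Let its leaves have inputs $e_t$ and labels $y_t$. These inputs are admissible, since the nets lie inside the admissible sets. Take $T[e_t,y_t]$ as the exact maps in (9), and put $z_0=0$ and $z_t=T[e_t,y_t](z_{t-1})$.

We claim that the label of a node at depth $j$ is within $3\beta j$ of the value of $z$ at the start of its segment. This holds at the root. A left child has the same label and start as its parent. For a right child, the error grows by at most $2\beta$ from the product rule and $\beta$ from (9), because the exact left map is 1-Lipschitz.

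Hence $\|y_t-z_{t-1}\|\le3\beta D$ for all $t$. By Lemma A.1(c), the true final state on $(e_t)$ is within $3CD\beta$ of the final value of $z$. By (9), that value is within $\beta$ of $T(0)$. The total is at most $4CD\beta\le\delta/2$.

Steps 1, 4 and 5 give the Hausdorff bound. The margin inequalities follow because the margin is 2-Lipschitz.

*Step 6: cost.* No coefficient depends on the last level. So each position table needs at most $\nu(3/\eta)^{N_0}$ network evaluations, and Lemma 3.6 needs one more.

A label coordinate or a rounded target has at most $3/\eta$ values. A rounded log-leak has at most $1+\log(1/\lambda_*)/\eta\le(D+1)/\eta$ values. So a table has at most $Z=(9(D+1)/\eta^3)^N$ entries. Each position table costs $O(N\nu Z)$ operations. There are at most $P+n+s_*$ products, each costing $O(NZ^2)$ operations. Since $\Lambda\le C$, both $D$ and $1/\eta$ are bounded by a fixed polynomial in $CN\log(2Pn)/\delta$. This gives the stated cost. ∎

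### A.5 Lower bounds

**Proof of Proposition 3.8(a).** Level 1 has channels $h_i$ and $h_i'$ for $1\le i\le q$, both with target 1 and leak $1-2^{-\delta/2^i}$. Level 2 holds two logits with leak 1. Their targets are $\delta-\frac12\max_i|h_i-h_i'|$ and $0$. The exact-range extension is regular with $\Lambda=1$.

After $K$ copies, $h_i=h_i'=1-2^{-\delta K/2^i}$. So every IBP box is a point, and the margin after the one-token document is $\delta$. A closed box that contains the states for all $K$ contains a state with $h_1=1$ and $h_1'=0$. That state leads to margin at most $\delta-1/2$.

For the second claim, put $K_0=\lceil2/\delta\rceil$ and $K_{r+1}=\lceil(1+16\delta)K_r\rceil$. Keep the terms that are at most $2^{q+1}/\delta$. Since $K_r\le2^{3/2}e^{17\delta r}/\delta$, the number of kept terms is at least
$$\frac{(q-\frac12)\log2}{17\delta}\ge\frac q{50\delta}.$$
For two kept terms $K<K'$, choose $i\in\{1,\dots,q\}$ with $a=\delta K/2^i\in[1,2]$. Between $K$ and $K'$ copies, $h_i$ increases by at least $2^{-a}(1-2^{-16\delta})\ge2\delta$. Here we used $1-2^{-t}\ge t/2$ on $[0,1]$.

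A box that contains both states therefore contains a state with $|h_i-h_i'|\ge2\delta$, which leads to margin at most 0. So each kept term needs its own box. ∎

**Proof of Proposition 3.8(b).** Let the two tokens be the inputs 0 and 1. For $1\le i\le N_0$, give channel $i$ level 1, target $e$ and leak $\kappa^i$, where
$$\kappa=\frac{\delta}{2N_0\,(1+\log(2/\delta))}.$$
The last channel has level 2, leak 1 and target $f(h_1,\dots,h_{N_0})$.

We first show that some context brings level 1 within $\delta$ of any given $z\in[0,1]^{N_0}$. Treat the channels in the order $i=N_0,\dots,1$. Feed ones or zeros until $h_i$ is within $\delta/2$ of $z_i$. The channel moves by at most $\delta/2$ per step and approaches the input geometrically, so this takes at most $\lceil\kappa^{-i}\log(2/\delta)\rceil$ steps. Meanwhile each slower channel moves by at most $\kappa(1+\log(2/\delta))$. After its own turn, a channel therefore drifts by at most $\delta/2$ in total.

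Now let $z$ range over the grid $(8\delta\mathbb Z\cap[0,1])^{N_0}$, which has at least $(8\delta)^{-N_0}$ points. The functions $f_z(h)=-(4\delta-\|h-z\|)_+$ are 1-Lipschitz and are nonzero on pairwise disjoint sets. With $f=f_z$, some final state has last coordinate at most $-3\delta$. With $f=0$, that coordinate is always 0. So no set is within Hausdorff distance $\delta$ of both reachable sets.

An algorithm that makes fewer than $(8\delta)^{-N_0}$ evaluations when $f=0$ never evaluates inside one of these disjoint sets. It receives the same answers for the corresponding $f_z$ and returns the same output. That output is wrong for one of the two cascades. ∎
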